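# An Optimal Single Loop Algorithm for Stochastic Bilevel Optimization under Unbounded Smoothness and Heterogeneous Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bilevel problems with a strongly convex lower level and a nonconvex upper level of possibly unbounded smoothness. The SLIP algorithm of Gong, Hao and Liu solves them with $\widetilde O(\epsilon^{-4})$ oracle calls. It needs sub-Gaussian lower-level gradient noise, and its high probability guarantee also needs all other noise to be bounded. We give a single loop algorithm that makes $O(\epsilon^{-4})$ calls, with no logarithmic factor, and fails with probability $e^{-\Omega(1/\epsilon)}$ under finite variances alone.

The lower-level gradient noise does not even need a variance. If it has a moment of order $p\in(1,2]$, the minimax complexity at confidence $1-\delta$ is $\Theta(\epsilon^{-4}+\epsilon^{-p/(p-1)}\log(1/\delta))$. Thus, for fixed $\delta$, the rate $\epsilon^{-4}$ is attainable exactly when $p\ge4/3$. More generally, we give the upper-level gradient, the lower-level gradient and the Hessian-vector product their own tail indices. We then determine, up to constant factors, all triples of call budgets that suffice. The lower bounds hold for arbitrary randomized algorithms.

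## 1 Introduction

Meta-learning and hyperparameter tuning lead to problems of the form

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
$$

where $f$ and $g$ are accessed through noisy derivatives. Motivated by recurrent networks, Hao et al. (2024) allowed the smoothness of $f$ to grow with its gradient. Gong et al. (2024a) showed that a single loop method, SLIP, reaches $\epsilon$-stationarity in this setting with $\widetilde O(\epsilon^{-4})$ stochastic gradients and Hessian-vector products.

These analyses need $y_t$ to stay near $y^*(x_t)$ at every iteration, and they ensure this by assuming light tails for the lower-level gradient. We show that this is in fact the oracle whose tails can be the heaviest. The Hessian-vector products already used for the hypergradient can also carry an old estimate of $\nabla_yg$ along the trajectory, so few new gradient samples are needed. We call the resulting method SLOT (Single Loop Optimizer with Transport). Our contributions are as follows.

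- Under the assumptions of the main theorem for SLIP, with sub-Gaussian tails weakened to finite variance, SLOT makes $O(\epsilon^{-4})$ calls. It succeeds with probability $1-\delta$ over all randomness, for every $\delta\ge e^{-c/\epsilon}$. Only $O(\epsilon^{-2}\log(1/\delta))$ of the calls are lower-level gradients, against $\widetilde O(\epsilon^{-4})$ for SLIP.
- When the other oracles have finite variance, a moment of order $4/3$ for the lower-level gradient is necessary and sufficient for the rate $\epsilon^{-4}$.
- For any three tail indices in $(1,2]$, four inequalities describe the feasible call budgets up to constants, and SLOT attains the whole region. One inequality is a trade-off between lower-level gradients and Hessian-vector products.

## 2 Related Work

**Bilevel Optimization.** For smooth $f$ and finite variances, the analysis of Ghadimi and Wang (2018) was sharpened to order $\epsilon^{-4}$ in expectation (Ji et al., 2021; Dagréou et al., 2022; Chen et al., 2023). Chen, Ji and Zhang (2026) prove lower bounds that depend on the condition number. Without Hessian-vector products the optimal order is $\epsilon^{-6}$ (Gu et al., 2026; Pan and Yang, 2026; H. Zhang et al., 2026). Heavy tails have been studied for smooth upper levels by Liu and Luo (2025), X. Zhang et al. (2025) and Li et al. (2026).

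**Unbounded Smoothness.** J. Zhang et al. (2020) introduced relaxed smoothness for single-level problems. The bilevel methods BO-REP (Hao et al., 2024), SLIP and AdamBO (Gong et al., 2025) all use light tails and $\widetilde O(\epsilon^{-4})$ calls. AccBO (Gong et al., 2024b) reaches $\widetilde O(\epsilon^{-3})$ in a stronger model, with smooth sample functions and lower-level noise that vanishes with $\epsilon$. Appendix A gives a comparison.

**Hessian Corrections and Clipping.** Our algorithm combines several known devices. Updating a gradient estimate by Hessian-vector products appears in Arjevani et al. (2020) and Tran and Cutkosky (2022), and with a random intermediate point in Salehkaleybar et al. (2022). Sadiev et al. (2025) clip these products under heavy tails. Fradin et al. (2025) allow different tail indices for gradients and Hessians in single-level problems, and the exponent $2+a_g/p_h$ below is the counterpart of theirs. Clipping the increment of an estimator follows Karimireddy et al. (2021), and normalized momentum follows Cutkosky and Mehta (2020). Our lower bounds use the random rotations and rarely informative oracles of Carmon et al. (2020) and Arjevani et al. (2023), applied to a different hard function.

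## 3 Preliminaries, Notations and Problem Setup

Norms are Euclidean or operator norms. Write $w=(x,y)$, $H=\nabla^2_{yy}g$ and $J=\nabla^2_{xy}g\in\mathbb R^{d_x\times d_y}$. Let $\mathrm{clip}_\lambda$ be the projection onto the centered ball of radius $\lambda$, and read $v/\|v\|$ as $0$ when $v=0$. With $w^*=(x,y^*(x))$, the implicit function theorem gives

$$
\nabla\Phi(x)=\nabla_xf(w^*)-J(w^*)z^*(x),\qquad z^*(x)=H(w^*)^{-1}\nabla_yf(w^*).
$$

We are given $x_0$ and $y^{\rm init}$ with $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|y^{\rm init}-y^*(x_0)\|\le\Delta_y$. All constants in the assumptions are positive.

**Assumption 3.1.** Whenever $\|w-w'\|\le r_0:=(2L_{x,1}^2+2L_{y,1}^2)^{-1/2}$,

$$
\begin{aligned}
\|\nabla_xf(w)-\nabla_xf(w')\|&\le(L_{x,0}+L_{x,1}\|\nabla_xf(w)\|)\|w-w'\|,\\
\|\nabla_yf(w)-\nabla_yf(w')\|&\le(L_{y,0}+L_{y,1}\|\nabla_yf(w)\|)\|w-w'\|.
\end{aligned}
$$

**Assumption 3.2.** The function $g$ is $C^2$, jointly $l_{g,1}$-smooth, and $\mu$-strongly convex in $y$. The maps $J$ and $H$ are $l_{g,2}$-Lipschitz. For all $x$, $\|\nabla_yf(x,y^*(x))\|\le l_{f,0}$.

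**Assumption 3.3.** There are unbiased estimators and indices $p_f,p_g,p_h\in(1,2]$ such that, at every point,

$$
\begin{gathered}
\mathbb E\|\hat\nabla_xf-\nabla_xf\|^{p_f},\ \mathbb E\|\hat\nabla_yf-\nabla_yf\|^{p_f}\le\sigma_f^{p_f},\qquad
\mathbb E\|\hat\nabla_yg-\nabla_yg\|^{p_g}\le\sigma_g^{p_g},\\
\mathbb E\|\hat J-J\|^{p_h},\ \mathbb E\|\hat H-H\|^{p_h}\le\sigma_h^{p_h}.
\end{gathered}
$$

An *$f$-call* returns $(\hat\nabla_xf,\hat\nabla_yf)$. A *$g$-call* returns $\hat\nabla_yg$. An *$h$-call* returns one of $\hat Jv$, $\hat J^\top v$, $\hat Hv$. Every call uses a fresh independent sample.

**Remark:** Assumptions 3.1 and 3.2 and the five estimators are those of Gong et al. (2024a). The noise assumption of their main theorem implies Assumption 3.3 with $p_f=p_g=p_h=2$. We multiply $\hat J$ from both sides, whereas SLIP uses one side.

We use the notation $a_i=p_i/(p_i-1)\ge2$ for $i\in\{f,g,h\}$, and

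$$
\begin{gathered}
\kappa=l_{g,1}/\mu,\qquad Z=l_{f,0}/\mu,\qquad \bar\sigma_f=\sigma_f+l_{f,0},\qquad\bar\sigma_h=\sigma_h+l_{g,1},\\
L_x=L_{x,0}+\kappa l_{f,0}L_{x,1}+l_{g,2}Z,\qquad L_y=L_{y,0}+l_{f,0}L_{y,1}+l_{g,2}Z,\\
L=L_x+\kappa L_y,\qquad L_0=2\kappa L,\qquad L_1=2\kappa L_{x,1},\\
\Gamma=\frac{328\kappa\Delta}{r_0}+Lr_0,\qquad
r=\min\Big\{\frac{r_0}{16},\ \frac{l_{f,0}}{L+L_{x,1}\Gamma},\ \frac{\Delta}{l_{f,0}},\ \frac{\sigma_g}{\mu}\Big\}.
\end{gathered}
$$

Asymptotic notation hides only the problem constants, which include the tail indices. It hides no dependence on $\epsilon$, $\delta$ or the dimensions. We measure success by the average gradient norm, as is done for SLIP.

**Definition 3.4.** A triple $(N_f,N_g,N_h)$ is *$(\epsilon,\delta)$-feasible* if there are a randomized algorithm and an integer $T$ with the following property. On every instance with the given constants, in every dimension, the algorithm makes at most $N_i$ calls of type $i$ and outputs $T$ points. With probability at least $1-\delta$, the average of $\|\nabla\Phi\|$ over these points is at most $\epsilon$.

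## 4 Algorithm and Theoretical Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** Informally, $x_t$ travels a distance of order $1/\epsilon$, and $y^*(x_t)$ must be known to accuracy $\epsilon$ on average. A method that relearns $y^*$ from gradients after each displacement $\epsilon$ spends $\epsilon^{-2-a_g}$ samples. This exceeds $\epsilon^{-4}$ for every $p_g<2$. In addition, the hypergradient bias contains the product $\|y_t-y^*(x_t)\|\,\|\nabla\Phi(x_t)\|$, so the lower-level error must be controlled at all times. A union bound at accuracy $\epsilon$ would cost logarithmic factors.

**Algorithm Design.** SLOT keeps an estimate $u_t$ of $\nabla_yg(w_t)$ and moves it with Hessian-vector products. If these have finite variance, then $\epsilon^{-4}$ of them, spread over a path of length $1/\epsilon$, accumulate an error of order $\epsilon$ only. Every stochastic increment is clipped at the accuracy required of its estimator. Independent coins let each oracle be called at its own rate.

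The warm start uses the median-of-means estimator $\mathrm{MoM}(\cdot,\lambda,s)$ of Lemma B.2, which has error at most $\lambda$ with probability at least $1-e^{-s}$.

> **Algorithm 1 (SLOT).** Input: $\eta,\theta,\alpha,\lambda_u,\lambda_z,\epsilon,\ell,T,n_f,n_g,n_h$.
>
> *Warm start.* Let $T_0=\lceil\kappa\log(2+2\sqrt\kappa\Delta_y/r)\rceil$. Starting at $y^{\rm init}$, repeat $T_0$ times
> $$y\leftarrow y-l_{g,1}^{-1}\,\mathrm{MoM}\big(\hat\nabla_yg(x_0,y),\ \mu r/(2\sqrt\kappa),\ \ell+\log T_0\big),$$
> and call the result $y_0$. Set $u_0=\mathrm{MoM}(\hat\nabla_yg(w_0),\lambda_u,\ell)$, $m_0=\mathrm{MoM}(\hat\nabla_xf(w_0),l_{f,0},\ell)$ and $z_0=0$.
>
> *For $t=0,\dots,T-1$:*
>
> 1. $x_{t+1}=x_t-\eta\,m_t/\|m_t\|$ and $y_{t+1}=y_t-2\kappa\eta\,u_t/\|u_t\|$.
> 2. Draw $\tilde w_t$ uniformly from the segment $[w_t,w_{t+1}]$. For $i\in\{f,g,h\}$, independently set $B_t^i=T/n_i$ with probability $n_i/T$, and $B_t^i=0$ otherwise. Oracle $i$ is called only if $B_t^i\ne0$.
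> 3. $u_{t+1}=u_t+\mathrm{clip}_{\lambda_u}\big(B_t^h[\hat J(\tilde w_t)^\top(x_{t+1}-x_t)+\hat H(\tilde w_t)(y_{t+1}-y_t)]+\alpha B_t^g[\hat\nabla_yg(w_t)-u_t]\big)$.
> 4. $z_{t+1}=\mathrm{clip}_Z\big(z_t+\mathrm{clip}_{\lambda_z}\big(\tfrac\theta\mu[B_t^f\hat\nabla_yf(w_t)-B_t^h\hat H(w_t)z_t]\big)\big)$.
> 5. $m_{t+1}=m_t+\mathrm{clip}_\epsilon\big(\theta[B_t^f(\hat\nabla_xf(w_t)-m_t)-B_t^h\hat J(w_t)z_t]\big)$.

**Difference between SLOT and SLIP.** Both methods run a warm start and then one loop with $O(1)$ calls per iteration. The variables $x,z,m$ have the same roles in both. SLIP updates $y$ by SGD, whereas SLOT takes normalized steps along the transported estimate $u$. Clipping and the separate call rates are also absent from SLIP.

### 4.2 Main Results

#### 4.2.1 High Probability Guarantees

**Theorem 4.1.** Suppose Assumptions 3.1–3.3 hold. Let $\delta\in(0,1)$, $\ell=\log(12/\delta)$ and $S=\Delta L_0/\epsilon^2$. For any $K\in[\ell,S]$, choose

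$$
n_f=S\Big(\frac{40\kappa\bar\sigma_f}{\epsilon}\Big)^{a_f},\qquad
n_g=K\Big(\frac{24L\sigma_g}{\mu\epsilon}\Big)^{a_g},\qquad
n_h=S\Big(\frac{4\kappa Z\bar\sigma_h}{\epsilon}\Big)^{a_h}+K\Big(\frac{6\bar\sigma_hS}{\mu K}\Big)^{a_h},
$$

$$
T=\lceil n_f+n_g+n_h\rceil,\quad \eta=\frac{\Delta}{\epsilon T},\quad\theta=\frac ST,\quad\alpha=\frac KT,\quad\lambda_u=\frac{\mu\epsilon}{L},\quad\lambda_z=\frac{\epsilon}{l_{g,1}}.
$$

Assume that $\epsilon$ is small enough that

$$
8\epsilon\ell_T\le Lr,\qquad\text{where }\ell_T=5+\ell+\log T.\tag{2}
$$

Then, with probability at least $1-\delta$, Algorithm 1 satisfies

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(x_t)\|\le164\,\epsilon
$$

and makes at most $3n_f+C_w\ell$, $21n_g+C_w\ell$ and $12n_h$ calls of types $f$, $g$ and $h$. The constant $C_w$ depends only on the problem constants.

**Remark:** For $p_f=p_g=p_h=2$ and $K=\ell$, the three counts are $O(\epsilon^{-4})$, $O(\epsilon^{-2}\ell)$ and $O(\epsilon^{-4})$. Condition (2) allows $\ell$ to be of order $1/\epsilon$. This removes the logarithmic factors and the light-tail assumptions from Theorems 4.1 and 4.3 of Gong et al. (2024a). The dependence on conditioning also improves. If $\mu=1/\kappa$ and the other constants are of order one, then $K=\ell+\kappa$ gives a leading term $\kappa^7\epsilon^{-4}$, while the parameters of SLIP give $\kappa^{12}\epsilon^{-4}$ times logarithms.

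#### 4.2.2 Optimality

**Theorem 4.2.** Fix the problem constants, with $l_{g,1}>\mu$. There are $c,C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $e^{-c/\epsilon}\le\delta\le1/4$. Consider the inequalities

$$
N_f\ge b\,\epsilon^{-2-a_f},\qquad N_h\ge b\,\epsilon^{-2-a_h},\qquad N_g\ge b\,\epsilon^{-a_g}\log\frac1\delta,\qquad N_h^{1/a_h}N_g^{1/p_h}\ge b\,\epsilon^{-2-a_g/p_h}.\tag{3}
$$

If they hold with $b=C$, then $(N_f,N_g,N_h)$ is $(\epsilon,\delta)$-feasible, using SLOT. Conversely, every $(\epsilon,\delta)$-feasible triple satisfies them with $b=c$.

**Corollary 4.3.** In the same range, the minimax total number of calls is

$$
\Theta\Big(\epsilon^{-2-a_f}+\epsilon^{-2-a_h}+\epsilon^{-2-a_g/p_h}+\epsilon^{-a_g}\log\frac1\delta\Big).
$$

For $p_f=p_h=2$ it equals $\Theta(\epsilon^{-4}+\epsilon^{-a_g}\log(1/\delta))$. For fixed $\delta$, this is $O(\epsilon^{-4})$ if and only if $p_g\ge4/3$.

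**Remark:** When $p_h=2$, the last inequality in (3) follows up to constants from the second and third, so all three counts can be minimized at once. When $p_h<2$, the trade-off can determine the total cost. For example, $p_f=p_h=3/2$ and $p_g=5/4$ give $\epsilon^{-16/3}$ for fixed $\delta$, although each oracle taken separately requires only $\epsilon^{-5}$ calls.

### 4.3 Proof Sketch

One lemma handles all three estimators. Let $\varphi(s)=\min\{s,s^2\}$, and let $\mathbb E_t$ denote expectation conditional on $\mathcal F_t$ for a filtration $(\mathcal F_t)$.

**Lemma 4.4 (Clipped tracking).** Let $\lambda>0$, let $\vartheta\in(0,1]$ satisfy $\vartheta T\ge\ell$, and let $\tau\le T$ be a stopping time. Let $q_t,q_t^*$ be adapted, with $q^*_{t+1}$ being $\mathcal F_t$-measurable. Put $e_t=\|q_t-q_t^*\|$. Suppose that on $\{t<\tau\}$, for an $\mathcal F_{t+1}$-measurable vector $I_t$ and some $b_t\ge0$,

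- (T1) $e_{t+1}\le\|q_t+\mathrm{clip}_\lambda(I_t)-q^*_{t+1}\|$;
- (T2) $\|q_t+\mathbb E_tI_t-q^*_{t+1}\|\le(1-\vartheta)e_t+\vartheta b_t$;
- (T3) $\mathbb E_t\varphi(\|I_t\|/\lambda)\le\vartheta$.

Then, with probability at least $1-2e^{-\ell}$, for all $n\le\tau$,

$$
e_n\le e_0+\max_{t<n}b_t+\lambda(\ell_T-1),\qquad \sum_{t<n}e_t\le\frac{e_0}{\vartheta}+\sum_{t<n}b_t+5\lambda T.
$$

An empty maximum is zero.

**Remark:** The logarithm occurs only in the pointwise bound. We use that bound only to keep errors below constants. The final accuracy comes from the sum, which has no logarithm.

**Lemma 4.5 (Lower-level descent).** Let $P_t=g(w_t)-\min_yg(x_t,y)$. Then Algorithm 1 satisfies

$$
P_{t+1}\le P_t-\kappa\eta\big(\|\nabla_yg(w_t)\|-4\|u_t-\nabla_yg(w_t)\|-4\kappa l_{g,1}\eta\big).
$$

Appendix C passes the error bounds from $u$ to $y$, then to $z$, $m$ and $\Phi$. A stopping time closes the argument.

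**Proof Sketch of the Lower Bounds.** The hard objective descends along the edges of a randomly rotated cube. Near each vertex, a small term points along the next edge, and the oracle shows this term only rarely. Hiding it in $\hat\nabla f$ or in $\hat J$ gives the first two inequalities in (3). For the trade-off, we hide it in a shift of $y^*$ of size $O(\epsilon)$. The shift builds up slowly along a long edge, so it is hard to detect from gradients and from Hessians. A two-point argument gives the third inequality. Appendix D has the full proofs.

## 5 Conclusion

We determined the feasible oracle budgets for (1) under unbounded smoothness and arbitrary tail indices in $(1,2]$, and attained them with a single loop method. The bounds are tight in $\epsilon$ and $\delta$ for fixed problem constants and unrestricted dimension. We do not claim tightness in $\kappa$. Like SLIP, the method is tuned with knowledge of the problem constants, and adapting to unknown tail indices is a natural next question.

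## Appendix A. Comparison Table

All rows use unbounded smoothness of the upper level.

| Method | Noise in $\hat\nabla_yg$ | Other noise | Total calls |
|---|---|---|---|
| BO-REP; SLIP, Theorem 4.1 | sub-Gaussian | finite variance | $\widetilde O(\epsilon^{-4})$, partly in expectation |
| SLIP, Theorem 4.3; AdamBO | light-tailed | bounded | $\widetilde O(\epsilon^{-4})$ |
| SLOT | finite variance | finite variance | $\Theta(\epsilon^{-4})$ for $\delta\ge e^{-c/\epsilon}$ |
| SLOT | moment $p_g$ | finite variance | $\Theta(\epsilon^{-4}+\epsilon^{-a_g}\log(1/\delta))$ |
| SLOT | moment $p_g$ | moments $p_f,p_h$ | optimal, see Corollary 4.3 |

## Appendix B. Auxiliary Lemmas

The first lemma collects estimates of the kind proved by Hao et al. (2024), with our constants.

**Lemma B.1.** The map $y^*$ is $\kappa$-Lipschitz and $\|z^*\|\le Z$. If $d=\|w'-(x,y^*(x))\|\le r_0$, then for every $z$:

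(a) $\|H(w')z^*(x)-\nabla_yf(w')\|\le L_yd$.

(b) $\|\nabla_xf(w')-J(w')z-\nabla\Phi(x)\|\le(L_x+L_{x,1}\|\nabla\Phi(x)\|)d+l_{g,1}\|z-z^*(x)\|$.

Moreover:

(c) If $s=\|x'-x\|\le r_0/(2\kappa)$, then $\|z^*(x')-z^*(x)\|\le2\kappa L_ys/\mu$ and $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le(L_0+L_1\|\nabla\Phi(x)\|)s$.

(d) If $\Phi(x)-\inf\Phi\le82\Delta$, then $\|\nabla\Phi(x)\|\le\Gamma$.

*Proof.* The first claims follow from $H\succeq\mu I$ and $\|J\|\le l_{g,1}$. For (a), subtract the identity $H(w^*)z^*(x)-\nabla_yf(w^*)=0$ and apply Assumptions 3.1 and 3.2. For (b), use $\|\nabla_xf(w^*)\|\le\|\nabla\Phi(x)\|+\kappa l_{f,0}$ and

$$
J(w')z-J(w^*)z^*=J(w')(z-z^*)+(J(w')-J(w^*))z^*.
$$

For (c), take $w'=(x',y^*(x'))$, so that $d\le2\kappa s$. The vector in (a) equals $H(w')(z^*(x)-z^*(x'))$, which gives the first bound. Part (b) with $z=z^*(x')$ gives the second.

For (d), step from $x$ along $-\nabla\Phi(x)$ by the length $s=r_0/(2\kappa)$. Since $L_1s\le1$, integrating (c) gives $82\Delta\ge s\|\nabla\Phi(x)\|/2-L_0s^2/2$. Rearranging gives the claim. ∎

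The next estimator is classical; see Hsu and Sabato (2016).

**Lemma B.2.** Let a random vector have $p$th central moment at most $\sigma^p$, with $p\in(1,2]$ and $a=p/(p-1)$. There is an estimator $\mathrm{MoM}(\cdot,\lambda,s)$ of its mean that uses $\lceil8s\rceil\lceil(24\sigma/\lambda)^a\rceil$ samples and has error at most $\lambda$ with probability at least $1-e^{-s}$.

*Proof.* Independent centered real variables satisfy $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ (von Bahr and Esseen, 1965). The same holds for vectors, because $\|v\|^p$ is a fixed multiple of $\mathbb E|\langle\zeta,v\rangle|^p$ for a standard Gaussian $\zeta$.

Form $\lceil8s\rceil$ block means of size $n=\lceil(24\sigma/\lambda)^a\rceil$. Each has error above $\lambda/3$ with probability at most $2n^{1-p}(3\sigma/\lambda)^p\le1/4$. By Hoeffding's inequality, more than half have error at most $\lambda/3$, with probability at least $1-e^{-s}$. Return a block mean that lies within $2\lambda/3$ of more than half of the block means, if there is one. On the event above one exists, and any such mean has error at most $\lambda$. ∎

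## Appendix C. Omitted Proofs in Section 4.2.1

### C.1 Proof of Lemma 4.4

Rescale so that $\lambda=1$. Let $\Psi(v)=\sqrt{1+\|v\|^2}-1$. This function is convex, $1$-Lipschitz, $1$-smooth and increasing in $\|v\|$. It satisfies $\Psi(0)=0$ and $\|v\|-1\le\Psi(v)\le\|v\|$. Write $\Psi_t=\Psi(q_t-q_t^*)$.

On $\{t<\tau\}$ put

$$
c_t=\mathrm{clip}_1(I_t),\qquad \xi_t=c_t-\mathbb E_tc_t,\qquad v_t=q_t+\mathbb E_tc_t-q^*_{t+1}.
$$

Both $(s-1)_+$ and $\min\{s^2,1\}$ are at most $\varphi(s)$. Hence (T3) gives $\|\mathbb E_t(c_t-I_t)\|\le\vartheta$ and $\mathbb E_t\|\xi_t\|^2\le\vartheta$. By (T2), $\|v_t\|\le(1-\vartheta)e_t+\vartheta(b_t+1)$.

Define $X_t=\Psi(v_t+\xi_t)-\Psi(v_t)$ for $t<\tau$, and $X_t=0$ otherwise. By (T1) and the properties of $\Psi$,

$$
\Psi_{t+1}\le(1-\vartheta)\Psi_t+\vartheta(b_t+1)+X_t\qquad(t<\tau).\tag{C.1}
$$

We have $|X_t|\le\|\xi_t\|\le2$, so $\mathbb E_tX_t^2\le\vartheta$. Smoothness gives $\mathbb E_tX_t\le\vartheta/2$. Since $e^x\le1+x+\frac32x^2$ on $[-2,2]$, it follows that $\mathbb E_te^{X_t}\le e^{2\vartheta}$.

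*The sum.* By Ville's inequality, with probability at least $1-e^{-\ell}$, we have $\sum_{t<n}X_t\le2\vartheta n+\ell\le3\vartheta T$ for all $n\le T$. Summing (C.1) and using $e_t\le\Psi_t+1$ gives $\vartheta\sum_{t<n}e_t\le e_0+\vartheta\sum_{t<n}b_t+5\vartheta T$.

*The pointwise bound.* Let $W_n=\sum_{t<n}(1-\vartheta)^{n-1-t}X_t$. Jensen's inequality gives $\mathbb E_te^{sX_t}\le e^{2s\vartheta}$ for $s\in[0,1]$, so $\mathbb Ee^{W_n}\le e^2$. By Markov's inequality and a union bound, $W_n\le2+\ell+\log T$ for all $n\le T$, with probability at least $1-e^{-\ell}$. Unrolling (C.1) gives $e_n\le e_0+\max_{t<n}b_t+2+W_n$. ∎

The following lemma verifies (T3).

**Lemma C.1.** Let $I_t=\vartheta(B_t^iQ_i+B_t^jQ_j)$, where the coins are independent of $Q_i,Q_j$ given $\mathcal F_t$. Suppose that for $k\in\{i,j\}$,

$$
\mathbb E_t\|Q_k\|^{p_k}\le s_k^{p_k},\qquad n_k\ge\vartheta T(4s_k/\lambda)^{a_k}.
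$$

Then (T3) holds.

*Proof.* Since $\varphi(s)\le s^p$ for $p\in[1,2]$,

$$
\mathbb E_t\varphi\Big(\frac{\vartheta B_t^k\|Q_k\|}{\lambda}\Big)\le\vartheta\Big(\frac{\vartheta T}{n_k}\Big)^{p_k-1}\Big(\frac{s_k}\lambda\Big)^{p_k}\le\frac\vartheta4.
$$

The function $\varphi$ is increasing and satisfies $\varphi(s+s')\le2\varphi(s)+2\varphi(s')$. This proves the claim. ∎

### C.2 Proof of Lemma 4.5

For all vectors $q$ and $v$,

$$
\langle v,q/\|q\|\rangle\ge\|v\|-2\|q-v\|.\tag{C.2}
$$

The function $x\mapsto\min_yg(x,y)$ has gradient $\nabla_xg(x,y^*(x))$, which is $2\kappa l_{g,1}$-Lipschitz. Together with the smoothness of $g$, this gives

$$
\begin{aligned}
P_{t+1}-P_t\le{}&\langle\nabla_xg(w_t)-\nabla_xg(x_t,y^*(x_t)),x_{t+1}-x_t\rangle\\
&+\langle\nabla_yg(w_t),y_{t+1}-y_t\rangle+l_{g,1}\eta^2\big(\tfrac12+2\kappa^2+\kappa\big).
\end{aligned}
$$

The first term is at most $l_{g,1}\eta\|y_t-y^*(x_t)\|\le\kappa\eta\|\nabla_yg(w_t)\|$. By (C.2), the second is at most $-2\kappa\eta(\|\nabla_yg(w_t)\|-2\|u_t-\nabla_yg(w_t)\|)$. The third is at most $4\kappa^2l_{g,1}\eta^2$. ∎

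### C.3 Proof of Theorem 4.1

Let $\mathcal F_t$ contain all randomness before iteration $t$. Then $w_{t+1}$ is $\mathcal F_t$-measurable. Write $M=\kappa l_{f,0}=l_{g,1}Z$ and

$$
\begin{gathered}
\gamma_t=\|\nabla\Phi(x_t)\|,\qquad d_t=\|y_t-y^*(x_t)\|,\\
e_t^u=\|u_t-\nabla_yg(w_t)\|,\qquad e_t^z=\|z_t-z^*(x_t)\|,\qquad e_t^m=\|m_t-\nabla\Phi(x_t)\|.
\end{gathered}
$$

By (2), $\epsilon\le\epsilon\ell_T\le Lr/8\le l_{f,0}$. Hence $\alpha\le\theta\le S/n_f\le1/(40\kappa)$. Using $\eta=\theta\epsilon/L_0$ and the definition of $r$, we also have

$$
\begin{gathered}
\kappa\eta\le r/16,\qquad 4\kappa l_{g,1}\eta=2\kappa\theta\lambda_u\le\lambda_u,\qquad\lambda_u\ell_T\le\mu r/8\le\sigma_g,\\
L_{x,1}\epsilon/L\le L_{x,1}r\le1/16,\qquad 3M/\theta\le\epsilon T,\qquad r^2\le\Delta/L.
\end{gathered}\tag{C.3}
$$

**Step 1: Warm start.** With probability at least $1-3e^{-\ell}$, all MoM estimates have their stated accuracy. Condition on any such outcome. Each warm-start step then maps a distance $d$ from $y^*(x_0)$ to at most $(1-\kappa^{-1})d+\kappa^{-1}r/(2\sqrt\kappa)$. Thus $d_0\le r/\sqrt\kappa$ and $P_0\le\mu r^2/2$. Also $e_0^u\le\lambda_u$ and $e_0^z\le Z$.

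Whenever $d_t\le r$ and $\gamma_t\le\Gamma$, Lemma B.1(b) with $z=0$ gives

$$
\|\nabla_xf(w_t)-\nabla\Phi(x_t)\|\le2M.\tag{C.4}
$$

In particular $e_0^m\le3M$.

Let $\tau$ be the first $t\le T$ at which one of

$$
e_t^u\le\lambda_u\ell_T,\qquad P_t\le\mu r^2/2,\qquad e_t^m\le8M,\qquad\Phi(x_t)-\inf\Phi\le82\Delta\tag{C.5}
$$

fails, and let $\tau=T$ if there is none. For $t<\tau$ we have $d_t\le r$ and $\gamma_t\le\Gamma$.

We apply Lemma 4.4 three times. In each case $I_t$ is the increment that the algorithm clips. Condition (T1) is immediate; for $z$ it holds because projection onto a ball containing $z^*(x_{t+1})$ cannot increase the error. The three conclusions hold together with probability at least $1-6e^{-\ell}$, and we work on that event. All sums below are over $t<\tau$.

**Step 2: The estimate $u$.** Take $\vartheta=\alpha$, $\lambda=\lambda_u$ and $q_t^*=\nabla_yg(w_t)$. Because $\tilde w_t$ is uniform on the segment,

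$$
\mathbb E_tI_t=q^*_{t+1}-q_t^*+\alpha(q_t^*-u_t).
$$

So (T2) holds with $b_t=0$. In Lemma C.1 we may take $s_g=2\sigma_g$, since $e_t^u\le\sigma_g$, and $s_h=3\kappa\bar\sigma_h\eta/\alpha$. Then $4s_h/\lambda_u=6\bar\sigma_hS/(\mu K)$, so $n_g$ and $n_h$ are large enough. We obtain

$$
e_\tau^u\le\lambda_u\ell_T,\qquad\sum e_t^u\le6\lambda_uT.
$$

**Step 3: The variable $y$.** For $t<\tau$, (C.3) gives $4e_t^u+4\kappa l_{g,1}\eta\le5\mu r/8$. If $P_t\ge\mu r^2/4$, then $\|\nabla_yg(w_t)\|\ge\sqrt{2\mu P_t}\ge\mu r/\sqrt2$, so Lemma 4.5 gives $P_{t+1}\le P_t$. Otherwise it gives $P_{t+1}\le\mu r^2/4+\kappa\eta\mu r\le\mu r^2/2$. Hence $P_\tau\le\mu r^2/2$.

Next sum Lemma 4.5. Using $\mu d_t\le\|\nabla_yg(w_t)\|$ and $P_0/(\kappa\eta)\le\lambda_uT$, we get $\mu\sum d_t\le(1+24+1)\lambda_uT$. That is,

$$
L\sum d_t\le26\,\epsilon T.\tag{C.6}
$$

**Step 4: The variable $z$.** Take $\vartheta=\theta$, $\lambda=\lambda_z$ and $q_t^*=z^*(x_t)$. Then

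$$
z_t+\mathbb E_tI_t-q^*_{t+1}=\Big(I-\frac\theta\mu H(w_t)\Big)(z_t-q_t^*)-\frac\theta\mu\big(H(w_t)q_t^*-\nabla_yf(w_t)\big)+q_t^*-q^*_{t+1}.
$$

The matrix has norm at most $1-\theta$, since $\theta\kappa\le1$. By Lemma B.1(a) and (c), (T2) holds with $b_t=L_y(d_t+\epsilon/L)/\mu$. Thus $l_{g,1}b_t\le\kappa L_yd_t+\epsilon$.

We have $\|\nabla_yf(w_t)\|\le l_{f,0}+Lr\le2l_{f,0}$. So Lemma C.1 applies with $s_f=2\bar\sigma_f/\mu$ and $s_h=\bar\sigma_hZ/\mu$. Therefore

$$
l_{g,1}\sum e_t^z\le M/\theta+\kappa L_y\sum d_t+6\epsilon T\le\kappa L_y\sum d_t+7\epsilon T.\tag{C.7}
$$

**Step 5: The momentum $m$.** Take $\vartheta=\theta$, $\lambda=\epsilon$ and $q_t^*=\nabla\Phi(x_t)$. Here $\mathbb E_tI_t=\theta(\nabla_xf(w_t)-J(w_t)z_t-m_t)$. By Lemma B.1(b) and (c), (T2) holds with

$$
b_t=(L_x+L_{x,1}\gamma_t)d_t+l_{g,1}e_t^z+(L+L_{x,1}\gamma_t)\epsilon/L.
$$

Using $e_t^z\le2Z$, the definition of $r$, and (C.3), we get the two bounds

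$$
b_t\le4M,\qquad b_t\le L_xd_t+l_{g,1}e_t^z+\epsilon+\gamma_t/8.
$$

By (C.4) and (C.5), $\|\nabla_xf(w_t)-m_t\|\le10M$. So Lemma C.1 applies with $s_f=10\kappa\bar\sigma_f$ and $s_h=\bar\sigma_hZ$. The pointwise conclusion is $e_\tau^m\le7M+\epsilon\ell_T\le8M$. Combined with (C.6) and (C.7), the summed conclusion is

$$
\sum e_t^m\le\frac{3M}\theta+L\sum d_t+13\epsilon T+\frac18\sum\gamma_t\le40\epsilon T+\frac18\sum\gamma_t.\tag{C.8}
$$

**Step 6: Descent.** Lemma B.1(c) and (C.2) give

$$
\Phi(x_{t+1})\le\Phi(x_t)-\eta\gamma_t+2\eta e_t^m+\tfrac12\eta^2(L_0+L_1\gamma_t).
$$

We have $\eta L_0\le\epsilon$, $\eta L_1\le1/16$ and $\eta\epsilon T=\Delta$. Summing and using (C.8),

$$
\Phi(x_\tau)-\inf\Phi+\frac\eta2\sum\gamma_t\le82\Delta.
$$

All four inequalities in (C.5) now hold at $t=\tau$. Therefore $\tau=T$, and the last display gives $T^{-1}\sum\gamma_t\le164\epsilon$.

**Step 7: Counting calls.** The number of nonzero $B_t^i$ is binomial with mean $n_i$. We have $n_f,n_h\ge S\ge\ell$ and $n_g\ge K\ge\ell$. By Chernoff's bound, each count exceeds $3n_i$ with probability at most $e^{-n_i}\le e^{-\ell}$. A nonzero $B_t^h$ costs four calls, and each other nonzero coin costs one.

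By Lemma B.2, computing $u_0$ costs at most $18n_g$ calls, and the rest of the warm start costs at most $C_w\ell$. The total failure probability is at most $12e^{-\ell}=\delta$. ∎

## Appendix D. Omitted Proofs in Section 4.2.2

### D.1 The hard objective

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. In any dimension, put $\chi_R(x)=\chi(\|x\|/R)$ and $\rho_R(x)=\chi_R(x)x$. For an absolute constant $C_0\ge1$ and $k=1,2,3$,

$$
\|\rho_R\|\le2R,\qquad\|\nabla^k\chi_R\|\le C_0R^{-k},\qquad\|\nabla^k\rho_R\|\le C_0R^{1-k}.
$$

Set $A=C_0+1$ and $R_0=A+1$. The construction depends on an integer $K\ge1$, an edge length $\Lambda\ge10R_0$, a width $0<\omega\le1/(4\sqrt K)$, and orthonormal vectors $v_1,\dots,v_K\in\mathbb R^d$.

Define $\psi$ by $\psi(0)=0$ and

$$
\psi'(s)=\begin{cases}s,&s\le\omega,\\ \max\{2\omega-s,\,-A,\,s-\Lambda\},&s\ge\omega.\end{cases}
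$$

The following properties are immediate from the formula:

- $\psi'$ is $1$-Lipschitz, $|\psi'(s)-s|\le\Lambda$, and $\psi\ge-A\Lambda$.
- $\psi'(s)\le1/4$ for $s\le\Lambda$.
- If $|\psi'(s)|<A$, then $\mathrm{dist}(s,\{0,\Lambda\})\le|\psi'(s)|+2\omega$.

Let $R=2C_0\Lambda\sqrt K$ and $s_i(x)=\langle v_i,\rho_R(x)\rangle$. For $I\subseteq[K]$ let $c_I=\Lambda\sum_{i\in I}v_i$. For $I\ne[K]$ let $i(I)=\min([K]\setminus I)$. Define

$$
V(x)=\tfrac12\|x\|^2+\sum_{i=1}^K\big(\psi(s_i(x))-\tfrac12s_i(x)^2\big),
$$

$$
X(x)=\sum_{I\ne[K]}\rho_{R_0}(x-c_I),\qquad Y(x)=-\sum_{I\ne[K]}\chi_{\Lambda/5}(x-c_I)\,v_{i(I)}.
$$

The terms with index $I$ are supported in the ball of radius $2\Lambda/5$ around $c_I$, and these balls are disjoint. Since $2R_0\le\Lambda/5$,

$$
D(x):=\langle X(x),Y(x)\rangle=-\sum_{I\ne[K]}\langle v_{i(I)},\rho_{R_0}(x-c_I)\rangle.
$$

Hence $X$, $D$ and their first three derivatives are bounded by absolute constants. Moreover $|D|\le2R_0$, $\|\nabla D\|\le C_0$, $\|Y\|\le1$ and $\|\nabla^kY\|=O(\Lambda^{-k})$.

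For $0\le j<K$, call $x$ *$j$-blind* if $|s_i(x)|<\omega$ for all $i>j$.

**Lemma D.1.**

(a) $\nabla V$ is Lipschitz with an absolute constant, and $(V+D)(0)-\inf(V+D)\le2AK\Lambda$.

(b) If $|s_K(x)|<\omega$, then $\|\nabla(V+D)(x)\|\ge3/4$.

(c) On the open set of $j$-blind points, $V$, $X$ and $D-\rho_\omega(D)$ agree with functions that depend only on $v_1,\dots,v_j$. On the same set, $Y$ and $D$ agree with functions that depend only on $v_1,\dots,v_{j+1}$.

*Proof.* (a) We have $\nabla V=x+\nabla\rho_R(x)^\top W$ with $W=\sum_i(\psi'(s_i)-s_i)v_i$. The map $W$ is $2C_0$-Lipschitz and has norm at most $\Lambda\sqrt K$. The map $\nabla\rho_R$ is $(C_0/R)$-Lipschitz and has norm at most $C_0$. This proves the first claim. Since $\sum s_i^2\le\|x\|^2$, we have $V\ge-AK\Lambda$. Finally, $V(0)=D(0)=0$ and $|D|\le2R_0\le AK\Lambda$.

(b) If $\|\nabla V(x)\|\ge A$, the gradient of $V+D$ has norm at least $A-C_0=1$. This covers $\|x\|\ge R$, where $\|\nabla V\|\ge R-C_0\Lambda\sqrt K\ge A$.

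So assume $\|x\|<R$ and $\|\nabla V(x)\|<A$. Then $\nabla V(x)=x_\perp+\sum_i\psi'(s_i)v_i$, where $x_\perp$ is the component of $x$ orthogonal to all $v_i$. By the third property of $\psi$, some vertex satisfies

$$
\|x-c_I\|\le\|\nabla V(x)\|+2\omega\sqrt K<R_0.
$$

Since $|s_K|<\omega$, we have $K\notin I$. For $i=i(I)$ we have $|s_i|<R_0$, and so $\langle v_i,\nabla(V+D)(x)\rangle=\psi'(s_i)-1\le-3/4$.

(c) The terms of $V$ with $i>j$ vanish at $j$-blind points. If $x$ lies in the ball around $c_I$, then $\|x\|\le R$ and $s_i(x)\ge3\Lambda/5$ for $i\in I$. Thus only sets $I\subseteq[j]$ contribute to $X$, $Y$ and $D$. Among these, only $I=[j]$ involves $v_{j+1}$, and only in $Y$ and $D$. In the ball around $c_{[j]}$ we have $|D(x)|\le|s_{j+1}(x)|<\omega$, so $D-\rho_\omega(D)=0$ there. ∎

### D.2 Randomized algorithms find the directions slowly

In the instances below, a query $(x,y)$ enters the hard objective through $\bar x=x/\lambda$ for a scale $\lambda$.

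**Lemma D.2.** Suppose that each call of type $i$ flips a fresh coin with success probability $\pi_i$. Suppose that when $\bar x$ is $j$-blind, the answer is a fixed function of the query and $v_1,\dots,v_j$ on failure, and of the query and $v_1,\dots,v_{j+1}$ on success. Let an algorithm have budgets with $\sum_i\pi_iN_i\le K/4$. Then there are $d$ and $v_1,\dots,v_K$ such that, with probability at least $1/2$, all its outputs satisfy $|s_K(\bar x)|<\omega$.

*Proof.* Draw the orthonormal frame uniformly at random. Generate the coins from independent uniform variables. Consider a simulated run that keeps the count $j$ of successes so far and answers every query by the fixed functions for this $j$. The simulation enforces the budgets and stops if $j$ reaches $K$. The expected number of successes is at most $K/4$, so it stops in this way with probability at most $1/4$.

Condition on the algorithm's seed and the uniform variables. The event that a given query or output is produced at count $j$ is then determined by $v_1,\dots,v_j$, and so is the point itself on that event. Given these vectors, each $v_i$ with $i>j$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E s_i(\bar x)^2\le4R^2/(d-K)$.

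Let $n$ bound the number of queries and outputs. The probability that one of them is not $j$-blind for the current count $j$ is at most $4nKR^2/(\omega^2(d-K))$. This is at most $1/4$ for large $d$.

Outside these two events, the true run and the simulated run coincide by induction. Every output is then $j$-blind for some $j<K$. Averaging over the frame yields a fixed frame with the stated property. ∎

### D.3 Proof of Theorem 4.2

**Sufficiency.** Apply Theorem 4.1 with accuracy $\epsilon/164$ and $K=\min\{S,c'\epsilon^{a_g}N_g\}$, where the constant $c'$ is chosen so that $21n_g\le N_g/2$. For large $C$ and small $\epsilon$, we have $K\ge\ell$. Since $T$ is polynomial in $1/\epsilon$, condition (2) holds when $c$ and $\epsilon_0$ are small. Moreover,

$$
n_f=O(\epsilon^{-2-a_f}),\qquad n_h=O(\epsilon^{-2-a_h}+K^{1-a_h}\epsilon^{-2a_h}).
$$

If $K=S$, the last term is $O(\epsilon^{-2})$. Otherwise, the fourth inequality in (3) bounds it by $O(C^{-a_h}N_h)$. For large $C$, the call counts of Theorem 4.1 therefore fit within the budgets. We abort the run if a budget would be exceeded, which happens only on the failure event.

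**Necessity.** Let $(N_f,N_g,N_h)$ be feasible. In all instances $x_0=0$ and $y^{\rm init}=0$. Put

$$
\bar\mu=(\mu+l_{g,1})/2,\qquad\lambda=2\epsilon/\nu,\qquad\bar x=x/\lambda,\qquad\bar y=y/\lambda.
$$

We first choose $\nu>0$ small in terms of the problem constants, and then choose $\epsilon_0$ small. In each instance $\nabla f$ is $O(\nu)$-Lipschitz, which gives Assumption 3.1. Each $g$ is $\frac{\bar\mu}2\|y\|^2$ plus a perturbation whose Hessian has norm at most $(l_{g,1}-\mu)/2$. This gives strong convexity and joint smoothness. Also $\|y^*(0)\|\le2\lambda\le\Delta_y$.

Let $\beta_i$ equal $1/\pi_i$ with probability $\pi_i$, and $0$ otherwise. Then $\mathbb E|\beta_i-1|^{p_i}\le2\pi_i^{1-p_i}$. So multiplying a term of norm at most $s$ by $\beta_i$ respects Assumption 3.3 whenever

$$
(2s/\sigma_i)^{a_i}\le\pi_i\le1.\tag{D.1}
$$

Oracles not described below are exact, and for them we take $\pi_i=0$ in Lemma D.2.

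Instances 1, 2 and 4 have $\Phi(x)=\nu\lambda^2(V+D)(\bar x)$. By Lemma D.1(a), the initial gap is at most $\Delta$ provided that

$$
K\Lambda\le c_1\epsilon^{-2},\qquad c_1=\nu\Delta/(8A).
$$

By Lemma D.1(b), $\|\nabla\Phi(x)\|\ge3\epsilon/2$ whenever $|s_K(\bar x)|<\omega$. By Lemma D.1(c), the oracles of these three instances have the form required in Lemma D.2. Feasibility therefore forces

$$
\pi_fN_f+\pi_gN_g+\pi_hN_h>K/4.\tag{D.2}
$$

*Instance 1: upper-level gradients.* Take $\Lambda=10R_0$, $K=\lfloor c_1\epsilon^{-2}/\Lambda\rfloor$, $y\in\mathbb R$, and

$$
f=\nu\lambda^2(V+D)(\bar x),\qquad g=\tfrac{\bar\mu}2y^2.
$$

The $f$-oracle replaces $D$ by $\beta_fD$. The affected gradient has norm at most $2C_0\epsilon$, so (D.1) allows $\pi_f=O(\epsilon^{a_f})$. By (D.2), $N_f=\Omega(\epsilon^{-2-a_f})$.

*Instance 2: Hessian-vector products.* Keep $\Lambda$, $K$ and $y\in\mathbb R$, and let

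$$
f=\nu\lambda^2V(\bar x)+l_{f,0}\,y,\qquad g=\frac{\bar\mu}2y^2-\frac{\bar\mu\nu\lambda^2}{l_{f,0}}\rho_1(y)D(\bar x).
$$

Every second or third derivative of the perturbation with at most two differentiations in $x$ is $O(\nu)$. Hence Assumption 3.2 holds for small $\nu$. The point $y=\nu\lambda^2D(\bar x)/l_{f,0}$ lies in $(-1,1)$ and is stationary for $g$. So it equals $y^*(x)$, and $\Phi$ is as stated.

The $h$-oracle replaces $D$ by $\beta_hD$. The affected parts of $J$ and $H$ have norm $O(\epsilon)$, so we may take $\pi_h=O(\epsilon^{a_h})$.

The $g$-oracle replaces $D$ by $D+(\beta_g-1)\rho_\omega(D)$, with $\pi_g=1/(8N_g+8)$. The term multiplied by $\beta_g$ has size $O(\omega)$. So (D.1) holds once $\omega$ is small enough, and none of the bounds in Lemma D.1 depends on this choice. Now (D.2) gives $\pi_hN_h\ge K/8$, that is, $N_h=\Omega(\epsilon^{-2-a_h})$.

*Instance 3: lower-level gradients and confidence.* For $x,y\in\mathbb R$, consider the pair

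$$
f=\nu\sqrt{1+(x-y)^2},\qquad g_\pm=\tfrac{\bar\mu}2y^2\mp2\bar\mu\lambda y.
$$

Here $y^*=\pm2\lambda$, $|\nabla_yf|\le\nu\le l_{f,0}$, and the initial gap is at most $4\epsilon$. Every $x$ is at distance at least $2\lambda$ from one of $\pm2\lambda$. For $2\lambda\le1$ this gives

$$
|\Phi_+'(x)|+|\Phi_-'(x)|\ge\sqrt2\,\nu\lambda>2\epsilon.
$$

So no list of outputs succeeds for both signs.

The $g$-oracle multiplies the linear term by $\beta_g$, with $\pi_g=O(\epsilon^{a_g})\le1/2$. The other oracles do not depend on the sign. With probability at least $(1-\pi_g)^{N_g}\ge e^{-2\pi_gN_g}$, all coins fail and the two runs coincide. Thus $2\delta\ge e^{-2\pi_gN_g}$. Since $\delta\le1/4$, we get $N_g=\Omega(\epsilon^{-a_g}\log(1/\delta))$.

*Instance 4: the trade-off.* For an integer $1\le K\le1/\epsilon$, take $\Lambda=c_1/(K\epsilon^2)\ge c_1/\epsilon$, $y\in\mathbb R^d$, and

$$
f=\nu\lambda^2\big(V(\bar x)+\langle X(\bar x),\rho_1(\bar y)\rangle\big),\qquad
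g=\tfrac{\bar\mu}2\|y\|^2-\bar\mu\lambda^2\langle Y(\bar x),\rho_\Lambda(\bar y)\rangle.
$$

The $k$th derivative of the perturbation in $(x,y)$ is $O(\lambda^{2-k}\Lambda^{1-k})$. For $k=1,2,3$ this is $O(\epsilon)$, $O(K\epsilon^2)$ and $O(K^2\epsilon^3)$, and all three are $O(\epsilon)$. Also $\|\nabla_yf\|=O(\epsilon)$. So Assumption 3.2 holds for small $\epsilon$, uniformly in $K$. Since $\|Y\|\le1<\Lambda$, we have $y^*(x)=\lambda Y(\bar x)$. As $\langle X,\rho_1(Y)\rangle=D$, the objective $\Phi$ is as stated.

The $g$-oracle replaces $Y$ by $\beta_gY$, and the $h$-oracle replaces $Y$ by $\beta_hY$. By (D.1), for a constant $C_1$ independent of $K$, we may take

$$
\pi_g=C_1\epsilon^{a_g},\qquad\pi_h=C_1(K\epsilon^2)^{a_h}.
$$

Choose $K=\lceil8C_1\epsilon^{a_g}N_g\rceil$. Instance 3 shows that $\epsilon^{a_g}N_g=\Omega(1)$, so $1\le K=O(\epsilon^{a_g}N_g)$. If $K\le1/\epsilon$, then $\pi_gN_g\le K/8$, and (D.2) gives

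$$
N_h=\Omega(K^{1-a_h}\epsilon^{-2a_h}).
$$

If $K>1/\epsilon$, the same bound follows from Instance 2, because $K^{1-a_h}\epsilon^{-2a_h}\le\epsilon^{-1-a_h}$. Taking $a_h$th roots gives $N_h^{1/a_h}K^{1/p_h}=\Omega(\epsilon^{-2})$. Substituting $K=O(\epsilon^{a_g}N_g)$ proves the fourth inequality in (3). ∎

### D.4 Proof of Corollary 4.3

Since $1/a_h+1/p_h=1$, we have $N_g+N_h\ge N_h^{1/a_h}N_g^{1/p_h}$. Thus the total number of calls is at least each right-hand side in (3) with $b=c$. Conversely, set all three budgets equal to $C$ times the sum in the corollary. Then (3) holds with $b=C$.

For $p_f=p_h=2$, the mixed term satisfies $\epsilon^{-2-a_g/2}\le\frac12(\epsilon^{-4}+\epsilon^{-a_g})$ and can be dropped. Finally, $a_g\le4$ is equivalent to $p_g\ge4/3$. ∎

**Remark:** Instances 2 and 4 use different sample distributions for the two lower-level oracles, as Assumption 3.3 permits. The total complexity for $p_f=p_h=2$, including the threshold $4/3$, needs only Instances 1 and 3. In those instances, all estimators at each level are derivatives of one sample function.
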